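# Limits of finite saddle-functions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Following Rockafellar [9], we call a function $K:R^m\times R^n\to[-\infty,+\infty]$ a *saddle-function* if $K(x,y)$ is concave in $x$ and convex in $y$, convexity being defined through the epigraph. It is *finite* if all its values are real. The letter $J$ will always denote a finite saddle-function.

The theory in [9] is developed for the whole class, infinite values included. It singles out the closed saddle-functions, which fall into minimax equivalence classes, each with a lower and an upper member. These two members are pointwise limits of finite saddle-functions, in the sense that they can be approximated by them on every finite set (§2). So is the non-simple example of [9, §3], which is the limit of $k\,x\cdot y$ as $k\to\infty$. One might therefore hope to obtain every saddle-function from the finite ones by a passage to the limit. We shall determine exactly how badly this fails.

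Take that example with $m=n=1$, and move its two positive quadrants apart. Thus let $K=+\infty$ on

$$\{x>1,\ y>0\}\cup\{x<-1,\ y<0\},\tag{1.1}$$

and $K=-\infty$ elsewhere. This is still a saddle-function. But every finite saddle-function satisfies

$$J(2,3)+J(-2,-3)+3J(2,1)+3J(-2,-1)\le 4J(1,3)+4J(-1,-3).\tag{1.2}$$

To see this, add the concavity and convexity inequalities along the four sides of the rectangle with corners $(\pm2,\pm3)$. The values at $(2,-3)$ and $(-2,3)$ cancel. For $K$, the left side of (1.2) is $+\infty$ and the right side is $-\infty$.

To measure the discrepancy, we ask only that $J$ should reproduce the sign of $K$. Put

$$d(K)=\sup_\mu\ \inf_J\ \mu\big(\{K>0\}\,\triangle\,\{J>0\}\big),$$

where $\mu$ runs over the probability measures of finite support. Let $e(m,n)$ be the supremum of $d(K)$ over all saddle-functions on $R^m\times R^n$. A pointwise limit of finite saddle-functions has $d(K)=0$, as one sees by subtracting a small constant from the approximants. The two constants $J=\pm1$ show that $d(K)\le\frac12$ always. Our main result is that

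$$e(m,n)=\begin{cases}0&\text{if }\min(m,n)=0,\\ 1/4&\text{if }m=n=1,\\ 1/3&\text{if }\min(m,n)=1<\max(m,n),\\ 1/2&\text{if }\min(m,n)\ge2.\end{cases}\tag{1.3}$$

*With two variables on each side, the finite saddle-functions may do hardly better than the constants, even when $K$ is closed and proper.*

The last case rests on a description of the limits which do occur. For $m,n\ge1$ we show that every sequence of finite saddle-functions has an almost everywhere convergent subsequence, and we characterize the limit functions up to null sets. A closed proper class is governed by a single kernel [9, Theorem 3]. A limit turns out to be governed by a countable chain of kernels, each vanishing on the domains of its predecessors.

The number $d(K)$ makes equal sense for the quasi-concave-convex functions of Sion's minimax theorem [11]. We shall see that (1.3) remains true when the supremum is taken over the continuous functions of that kind. In this form the question descends from the problem of de Finetti [3] and Fenchel [5], whether a quasi-convex function can be made convex by a change of scale. That is not always possible exactly, but it is possible approximately (Kannai [6], Mas-Colell [7]), and the version for finite sets is treated by Richter and Wong [8]. The first line of (1.3) is an elementary fact of this type. The other lines show that approximation breaks down for games, already at a single level of the payoff.

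Attouch and Wets [1] have studied a different convergence of saddle-functions, designed to preserve saddle-points. Limits of linear functions have a lexicographic description, developed in [4], which is the closest analogue of our chains. We know of no earlier treatment of either the chains or the last three values in (1.3).

## 2. Finite saddle-functions.

An *open saddle-element* is a triple $\{A,B,L\}$ in which $A\subseteq R^m$ and $B\subseteq R^n$ are non-empty open convex sets, and $L$ is a real concave-convex function on $A\times B$. Its subgradient set is $\partial L=\partial_1L\times\partial_2L$, as in [9, §6]. We use three known facts [10, Theorems 23.4, 35.1 and 35.4–35.7].

(2.1) $L$ is locally Lipschitzian. A pointwise bounded sequence of such functions on $A\times B$ has a locally uniformly convergent subsequence. Pointwise convergence to a finite limit is locally uniform.

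(2.2) The one-sided derivative of $L$ at $z$ in the direction $(\xi,\eta)$ exists, and equals
$$\min\{x^*\cdot\xi\mid x^*\in\partial_1L(z)\}+\max\{y^*\cdot\eta\mid y^*\in\partial_2L(z)\}.$$

(2.3) If such functions $L_k$ converge to $L$ on $A\times B$, and $z_k\to z\in A\times B$, then any neighborhood of $\partial L(z)$ contains $\partial L_k(z_k)$ for large $k$.

We also need an elementary estimate, and its concave counterpart. If a finite convex function $g$ satisfies $g(y_0)\ge-\tau$, and $g\le\tau$ on the ball of radius $r$ about $y_0$, then

$$g(y)\ge-\tau\,(1+2|y-y_0|/r)\quad\text{for all }y.\tag{2.4}$$

The boundary of a convex set is a null set; this will be used without comment.

**Lemma 1.** *For each open saddle-element $\{A,B,L\}$ there are finite saddle-functions $E^r$ with the following properties. At each point of $A\times B$ one has $E^r=L$ for all large $r$. On $A\times(R^n\setminus\operatorname{cl}B)$ one has $E^r\to+\infty$, and on $(R^m\setminus\operatorname{cl}A)\times B$ one has $E^r\to-\infty$.*

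**Proof.** Exhaust $A$ and $B$ by increasing sequences of non-empty compact convex sets $C_r$ and $D_r$. Let $M_r$ exceed both the Lipschitz constant of $L$ and $r(1+\max|L|)$, computed on $C_r\times D_r$. Put

$$E^r(x,y)=\max_{x'\in C_r}\Big\{\min_{y'\in D_r}\big[L(x',y')+M_r|y-y'|\big]-M_r|x-x'|\Big\}.$$

Each of the two operations preserves concavity in the first argument and convexity in the second. We have $E^r=L$ on $C_r\times D_r$. For $x\in C_r$ we have $E^r(x,y)\ge M_r\operatorname{dist}(y,D_r)-\max|L|$. For $y\in D_r$ we have $E^r(x,y)\le\max|L|-M_r\operatorname{dist}(x,C_r)$. ∎

**Lemma 2.** *For an open saddle-element $\{A,B,L\}$, the sets*
$$A^0=\{x\in A\mid L(x,\cdot)\ge0\},\qquad B^0=\{y\in B\mid L(\cdot,y)\le0\}$$
*are convex, and $L=0$ on $A^0\times B^0$. If $m,n\ge1$, almost every zero of $L$ is interior to this product.*

**Proof.** The first assertions are immediate. If a convex function on $B$ has a negative value, its zeros lie on the boundary of the convex set where it is negative, so they form a null set. By Fubini's theorem, almost every zero $(x,y)$ of $L$ has $x\in A^0$, and likewise $y\in B^0$. ∎

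**Lemma 3.** *Let $u$ and $v$ be quasi-convex functions on $R^m$ and $R^n$, infinite values being allowed, and let $S\subseteq R^m\times R^n$ be finite. Then some $J$ is positive at the points of $S$ where $u(x)\le v(y)$, and negative at the other points of $S$.*

**Proof.** Apply arctan to both functions, and add a small constant to $v$ to break ties. Let $t_1<\dots<t_r$ be the values of $u(x)$ and $v(y)$ on $S$. Let $C_i$ be the convex hull of those first coordinates $x$ of points of $S$ for which $u(x)\le t_i$, and define $D_i$ similarly from $v$. Put
$$E_i(x,y)=\operatorname{dist}(y,D_i)-\operatorname{dist}(x,C_i),$$
the distance to the empty set being taken as 1. At a point of $S$ with $u(x)=t_i<v(y)$, we have $E_i>0$, and $E_j\ge0$ for $j>i$. The reverse inequalities hold when $v(y)=t_i<u(x)$. Hence $J=\sum M^iE_i$ serves for large $M$. ∎

**Remark.** The lower member of a closed proper class has the form $\sup_w\{y\cdot w-\Phi(x,w)\}$, with $\Phi$ closed, proper and convex [10, Theorem 34.2]. Choose finite convex functions $\Phi_k\uparrow\Phi$. The finite saddle-functions $\max_{|w|\le r}\{y\cdot w-\Phi_k(x,w)\}$ tend to the lower member when first $k$ and then $r$ tends to infinity. The upper member is treated symmetrically, and the improper closed functions are the constants $\pm\infty$. This justifies the statement in §1.

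## 3. Chains of saddle-elements.

In this section $m,n\ge1$. A *chain* is a countable family of open saddle-elements $\{A_i,B_i,L_i\}$, indexed by a totally ordered set, such that

$$A_i\times B_i\subseteq A_j\times B_j\quad\text{and}\quad L_j=0\ \text{ on }A_i\times B_i\qquad(i<j).$$

A convex function vanishing on an open set is non-negative. Consequently

$$L_j\ge0\ \text{ on }A_i\times B_j,\qquad L_j\le0\ \text{ on }A_j\times B_i\qquad(i<j).\tag{3.1}$$

Guided by Table 1 of [9], we attach to each element the open sets

$$P_i=\{L_i>0\}\cup\big(A_i\times(R^n\setminus\operatorname{cl}B_i)\big),\qquad N_i=\{L_i<0\}\cup\big((R^m\setminus\operatorname{cl}A_i)\times B_i\big).$$

By (3.1), no $P_i$ meets any $N_j$.

If the chain has a least element, we may choose to designate it as the *base*. The *function of the chain* coincides with the base, if there is one, on the domain of the base. Outside that domain it is $+\infty$ on $\bigcup P_i$, is $-\infty$ on $\bigcup N_i$, and is otherwise undefined. The chain is *complete* if its function is defined almost everywhere.

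For example, take $A_i=B_i=(-\infty,i)$ and $L_i=0$ for rational $i$. This complete chain gives the function which is $+\infty$ for $y>x$ and $-\infty$ for $y<x$.

**Lemma 4.** *Every sequence of finite saddle-functions has a subsequence $J_k$ for which there exist a chain, numbers $\tau^i_k\ge1$, and real Borel functions $u$ on $R^m$ and $v$ on $R^n$, with these properties.*

(a) *$J_k/\tau_k^i\to L_i$ locally uniformly on $A_i\times B_i$.*

(b) *$J_k$ converges to the function of the chain, locally uniformly on the open set where that function is defined.*

(c) *Let the function of the chain be undefined at $(x,y)$, where $x$ is on the boundary of no $A_i$ and $y$ is on the boundary of no $B_i$. Then $u(x)=v(y)$. If $u$ and $v$ both take this value on sets of positive measure, then some $L_i$ vanishes at $(x,y)$ without vanishing on a neighborhood of it.*

**Proof.** A *box* will mean a product of two closed balls with rational centers and positive rational radii. For each box $Q$ put
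$$\tau_k^Q=\max\big(1,\ \max_Q|J_k|\big).$$
Pass to a subsequence along which all these numbers, and all their ratios, have limits in $[0,+\infty]$. Identify two boxes when their ratio has a finite positive limit, and choose a representative $\tau^i$ for each class $i$. Order the classes by writing $i<j$ when $\tau_k^i/\tau_k^j\to0$. If some $\tau^i$ is bounded, its class is least. In that case we replace $\tau^i$ by 1 and designate $i$ as the base.

Fix $i$ and write $G_k=J_k/\tau^i_k$. Let $A_i$ consist of the points having a neighborhood $U$ such that the $G_k$ are uniformly bounded below on $U\times V$ for every bounded $V$. Define $B_i$ symmetrically, with upper bounds. These sets are open and convex. By (2.4), $A_i\times B_i$ is exactly the set of points near which the $G_k$ are uniformly bounded. In particular it contains the interior of each box of class $i$. By (2.1) and a diagonal selection we obtain the limits $L_i$ in (a). They form a chain, by the definition of the order.

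For (b), we show that $G_k\to+\infty$ locally uniformly on $A_i\times(R^n\setminus\operatorname{cl}B_i)$. Otherwise, along a subsequence, $G_k(x_k,y_k)$ is bounded above, where $(x_k,y_k)$ tends to a point $(x,y)$ of that set. Take a small closed ball $U\subseteq A_i$ about $x$, and a closed ball $V\subseteq B_i$. The concave functions $G_k(\cdot,y_k)$ are uniformly bounded below on $U$, and above at $x_k$. By the counterpart of (2.4) they are uniformly bounded on $U$. Convexity in $y$, together with the definition of $A_i$, now bounds $|G_k|$ on
$$U\times\operatorname{conv}(\{y_k\}\cup V).$$
Choose $y'\notin\operatorname{cl}B_i$ on the open segment from $y$ to the center of $V$. For large $k$ the displayed set contains a fixed box $Q$ with $(x,y')$ in its interior. Thus $\tau^Q_k/\tau^i_k$ is bounded along a subsequence. Since it has a limit, it is bounded along the whole sequence. This gives $y'\in B_i$, a contradiction.

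Symmetrically, $G_k\to-\infty$ locally uniformly on $(R^m\setminus\operatorname{cl}A_i)\times B_i$. The rest of (b) follows from (a), since $\tau_k^i\to\infty$ unless $i$ is the base.

For (c), consider the initial segments
$$I(x)=\{i\mid x\notin A_i\},\qquad I'(y)=\{i\mid y\notin B_i\}.$$
Give the indices summable positive weights, and let $u(x)$ and $v(y)$ be the total weights of these segments. Then $u(x)=v(y)$ if and only if $I(x)=I'(y)$. If the segments differ at the point in (c), that point lies in some $P_i$ or $N_i$, which is excluded. So they have a common value $I$.

Suppose that the two level sets have positive measure. They are contained in the convex sets
$$A^*=\bigcap_{j\notin I}A_j,\qquad B^*=\bigcap_{j\notin I}B_j.$$
Hence some box $Q\subseteq A^*\times B^*$ has an interior point $(x_1,y_1)$ with $I(x_1)=I$. Let $i$ be the class of $Q$. Then $x_1\in A_i$, so $i\notin I$. For each $j\notin I$ the box is a compact subset of $A_j\times B_j$, so $i\le j$. Thus $i$ is the least index with $(x,y)\in A_i\times B_i$.

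Since the function of the chain is undefined at $(x,y)$, the index $i$ is not the base, and $L_i(x,y)=0$. If $L_i$ vanished on a box $Q'$ having $(x,y)$ in its interior, we would have $\tau_k^{Q'}/\tau_k^i\to0$. This would contradict the minimality of $i$. ∎

**Theorem 1.** *Let $m,n\ge1$. Every sequence of finite saddle-functions on $R^m\times R^n$ has a subsequence converging almost everywhere in $[-\infty,+\infty]$. A function is an almost everywhere limit of finite saddle-functions if and only if it agrees almost everywhere with the function of a complete chain.*

**Proof.** The chain in Lemma 4 is complete. Indeed, the points where $u(x)=v(y)$ and one of the two level sets is null form a null set, by Fubini's theorem. The remaining undefined points form a null set by (c) and Lemma 2. This proves the first assertion and the necessity.

Conversely, let $K$ be the function of a complete chain. Let $E_i^r$ be the functions which Lemma 1 provides for its elements. Discard the points having a coordinate on the boundary of some $A_i$ or $B_i$. At a remaining point of $P_i$ we have $E_i^r>0$ for large $r$. By (3.1), for each $j>i$ we also have $E_j^r\ge0$ for large $r$. The reverse inequalities hold on $N_i$.

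Fix $k$, and use Gaussian measure. We can choose a finite subchain, including the base if any, and a number $r$, so that every point outside a set of measure $2^{-k}$ satisfies one of two conditions.

(i) The function $E^r_i$ belonging to the base equals $K$, and all the other $E^r_j$ vanish.

(ii) $K$ is infinite, some $E_i^r$ has strictly the sign of $K$, and no later $E_j^r$ has the opposite sign. If $i$ is the base, then also $|E_i^r|>k$.

Put $J_k=\sum M_iE_i^r$, summed over the subchain, with $M_i=1$ for the base. Choose the other $M_i$ successively so large that, outside a further set of measure $2^{-k}$,
$$M_i|E_i^r|>k+\sum_{j<i}M_j|E_j^r|\quad\text{wherever }E_i^r\ne0.$$
Then $J_k=K$ in case (i). In case (ii), $J_k$ has the sign of $K$ and $|J_k|>k$. By the Borel–Cantelli lemma, $J_k\to K$ almost everywhere. ∎

## 4. One concave variable.

The number $d(K)$ depends only on the set $P=\{K>0\}$. Its sections for fixed $y$ are convex, and so are the sections of its complement $N$ for fixed $x$. Conversely, any such partition defines a saddle-function equal to $+\infty$ on $P$ and $-\infty$ on $N$.

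Passing from this function to $-K(y,x)$ shows that $e(m,n)=e(n,m)$, since $J$ may always be taken without zeros on a given finite set. Moreover, $e$ is non-decreasing in each argument. Indeed, $K$ extends to a saddle-function of more variables by

$$K(x,x';y,y')=\begin{cases}K(x,y)&\text{if }x'=0,\ y'=0,\\ +\infty&\text{if }x'=0,\ y'\ne0,\\ -\infty&\text{if }x'\ne0.\end{cases}\tag{4.1}$$

We say that $J$ *separates* an ordered pair of points $(p,q)$ if $J(p)>0\ge J(q)$. We shall twice use the following fact about a finite concave function $g$ on the line. If $g(x_1)>0\ge g(x_2)$, and $x_2$ lies between $x_1$ and $x_3$, then

$$g(x_3)\le-g(x_1)\,|x_3-x_2|/|x_2-x_1|.\tag{4.2}$$

**Theorem 2.** *One has $e(0,n)=0$ for all $n$, $e(1,1)=\frac14$, and $e(1,n)=\frac13$ for $n\ge2$.*

**Proof.** The first equality follows from Lemma 3, with $u=1$ and $v$ the characteristic function of $P$.

*The bound $e(1,n)\le\frac13$.* Let $\Xi$ be the finite set of first coordinates in the support of $\mu$. Let $\alpha(y)$ and $\beta(y)$ be the least and greatest $x\in\Xi$ with $(x,y)\in P$, and let them be $+\infty$ and $-\infty$ if there is none. Then $-\alpha$ and $\beta$ are quasi-convex, because their sublevel sets are intersections of sections of $N$. For $x\in\Xi$ we have $(x,y)\in P$ exactly when $\alpha(y)\le x\le\beta(y)$.

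By Lemma 3, each of the sets
$$\{x\ge\alpha(y)\},\qquad\{x\le\beta(y)\},\qquad\emptyset$$
agrees on the support of $\mu$ with some set $\{J>0\}$. Their symmetric differences with $P$ are disjoint on that support, so one of them has measure at most $\frac13$.

*The bound $e(1,1)\le\frac14$.* Enclose the support of $\mu$ in a finite grid. In each row ($y$ fixed) the points of $P$ are consecutive, and in each column the points of $N$ are consecutive. Number the columns consecutively, and widen each non-empty run of $P$ by half a unit at both ends.

Suppose first that these closed intervals meet pairwise. They then have a common half-integer, which corresponds to a number $x_0\notin\Xi$. On the grid, $P$ is given by $x\ge\alpha(y)$ to the left of $x_0$, and by $x\le\beta(y)$ to the right. Apply Lemma 3 with
$$u(x)=x,\qquad v(y)=\max(\beta(y),x_0).$$
This gives a $J$ which is correct to the right of $x_0$ and positive to the left. Apply it again with $v=\beta$, and with $u(x)=x$ for $x>x_0$ and $u(x)=+\infty$ otherwise. This gives a $J$ which is correct to the right and negative to the left. There are two similar functions which are correct to the left. The four sets of errors are disjoint, so one has measure at most $\frac14$.

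Suppose instead that two widened runs are disjoint. Then some column $\xi$ lies strictly between the runs. This column belongs to $N$ in both rows, and hence in all the rows between. In each of these rows the run of $P$, if any, lies wholly on one side of $\xi$. So there are two adjacent rows, one with no point of $P$ to the right of $\xi$, and the other with none to the left. Every column meets $N$ in one of these two rows. The first case therefore applies with the two variables, and the sets $P$ and $N$, interchanged.

*The bound $e(1,1)\ge\frac14$.* Let $P$ be the set (1.1). Fix an integer $r\ge2$, put $a=1+1/r$, and consider the $2r$ pairs
$$\big((a,k),(1,k)\big),\qquad\big((-a,-k),(-1,-k)\big)\qquad(k=1,\dots,r).$$
Each has its first point in $P$ and its second in $N$. Suppose $J$ separates the pairs at heights $k,k',-l,-l'$, where $0<k<k'$ and $0<l<l'$. Put $H_+=J(a,k')$ and $H_-=J(-a,-l')$. Both are positive. By (4.2), $J(-a,k')\le-(2r+1)H_+$. With $\theta=(l'-l)/(l'+k')\ge1/(2r)$, convexity gives
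$$0<J(-a,-l)\le(1-\theta)H_--\theta(2r+1)H_+.$$
Hence $H_->H_+$. By symmetry $H_+>H_-$, which is absurd.

Thus at least $r-1$ pairs are not separated. The uniform measure on the $4r$ points gives $d(K)\ge(r-1)/(4r)$.

*The bound $e(1,2)\ge\frac13$.* We use the nodes of depths $1,\dots,r$ of the binary tree. To each node $i$ we assign an interval $T_i=(c_i-w_i,\,c_i+w_i)$ and the point
$$y_i=(c_i,\ c_i^2-w_i^2)\in R^2.$$
Intervals of equal depth are to have equal lengths and disjoint closures, and the closure of each is to lie in the interval of its parent. We also require:

(4.3) If $i,j,l$ have equal depth and $c_i<c_j<c_l$, then $y_{j'}$ is interior to the triangle $y_iy_jy_l$ for every proper descendant $j'$ of $j$.

This can be arranged one depth at a time. The point $(c_j,c_j^2)$ lies at height $w_j^2$ above $y_j$, while the chord $y_iy_l$ passes at the greater height $(c_j-c_i)(c_l-c_j)$ above $y_j$. That point is therefore interior to all the triangles in question. It suffices to place the intervals of the children of $j$ in a small enough neighborhood of $c_j$.

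Choose $M$ so that all barycentric coordinates occurring in (4.3) are at least $1/M$. Choose a second system of open intervals $I_i$, whose endpoints are ordered like those of the $T_i$. Let the intervals of each depth have a common length, and be at least $M$ times that length apart. Let $f$ be an increasing homeomorphism of $R$ carrying each $I_i$ onto $T_i$. Writing $y=(b,s)$, put

$$P=\{(x,y)\mid 2bf(x)-f(x)^2-s>0\}.\tag{4.4}$$

The sections of $P$ for fixed $y$ are intervals, and those of $N$ for fixed $x$ are half-planes. The section of $P$ at $y_i$ is $I_i$.

Give a node of depth $h$ the weight $2^{-h}/r$. Define $\mu$ by dividing the weight of $i$ equally among the three points $(x,y_i)$ for which $x$ is an endpoint or the midpoint of $I_i$. Given $J$, call $i$ *good* if $\{J>0\}$ agrees with $P$ at all three. For a good node, $J(\cdot,y_i)$ has a positive maximum $H_i$, attained in $I_i$. By (4.2), $J(x,y_i)\le-MH_i$ on every other interval of the same depth.

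We claim that at most three good nodes of any one depth have a good proper descendant. Otherwise let $k,i,j,l$ be four of them, from left to right. Let $j'$ be a good proper descendant of $j$, and let $x$ be the midpoint of $I_{j'}$. By (4.3) and convexity,
$$0<J(x,y_{j'})\le\theta_iJ(x,y_i)+\theta_jJ(x,y_j)+\theta_lJ(x,y_l)\le H_j-H_i,$$
where the $\theta$'s are the barycentric coordinates of $y_{j'}$. The triangle $y_ky_iy_j$ gives $0<H_i-H_j$ in the same way. This proves the claim.

The good nodes with a good proper descendant thus weigh at most $3/r$. The other good nodes are pairwise incomparable, so they weigh at most $1/r$. Hence $d(K)\ge\frac13(1-4/r)$. ∎

## 5. Two variables on each side.

We now work in $R^2\times R^2$, with $x=(a,t)$ and $y=(b,s)$. Put

$$F(x,y)=s-t-ab+b^2-a^2,\qquad\Sigma=\{F=0\}.$$

Both $(a,b,s)$ and $(a,b,t)$ are global coordinates on $\Sigma$, and they define the same measure $\sigma=da\,db\,ds=da\,db\,dt$. A subset of $\Sigma$ is $\sigma$-null whenever its projection on either factor $R^2$ is null.

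The plan is to corrugate $\Sigma$ on a very small scale, keeping the required convexity of sections. By Lemma 4, finite saddle-functions can change sign along $\Sigma$ in the limit in only two ways: where null level sets of $u$ and $v$ meet, or at the zeros of some $L_i$. Lemma 5 rules out the first way almost everywhere. Lemma 6 will show that the second is too rigid to follow the corrugations.

**Lemma 5.** *Let $u$ and $v$ be real Borel functions on $R^2$. At $\sigma$-almost every point of $\Sigma$ where $u(x)=v(y)$, both functions take this common value on sets of positive measure.*

**Proof.** We move alternately along the two families of curves in $\Sigma$, a device familiar from the theory of averaging operators (see Christ [2]).

Let $E$ be the set of points of $\Sigma$ where $u(x)=v(y)$ and the level set of $u$ through $x$ is null. It is a Borel set, since only countably many level sets are not null. Suppose $\sigma(E)>0$. By Fubini's theorem we may assume that every non-empty section of $E$ with $y$ fixed has positive measure in $a$. We may then choose $x_0=(a_0,t_0)$ whose section has positive measure in $b$.

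Let $y(b)$ be the point with first coordinate $b$ for which $(x_0,y(b))\in\Sigma$. The points $x$ with $(x,y(b))\in\Sigma$ are
$$x(a,b)=\big(a,\ t_0-(a-a_0)b-a^2+a_0^2\big).$$
For a set of $(a,b)$ of positive measure, both $(x_0,y(b))$ and $(x(a,b),y(b))$ belong to $E$, so that $u(x(a,b))=u(x_0)$. The map $(a,b)\mapsto x(a,b)$ is a diffeomorphism off the line $a=a_0$. Hence the level set through $x_0$ is not null, a contradiction. The argument for $v$ is symmetric. ∎

**Lemma 6.** *Let $\{A,B,L\}$ be an open saddle-element. At $\sigma$-almost every zero $z$ of $L$ on $\Sigma$, either $L$ vanishes on a neighborhood of $z$, or $\partial L(z)=\{\lambda\nabla F(z)\}$ with $\lambda>0$.*

**Proof.** For $\kappa\ge0$, let $Z_\kappa$ be the set of zeros of $L$ on $\Sigma$ at which $\partial L$ has diameter at least $\kappa$. It is relatively closed, by (2.3). Let $z$ be a density point of $Z_\kappa$ in $A\times B$, and let $T$ be the tangent hyperplane of $\Sigma$ at $z$. For each $\zeta\in T$ there are points $z+r\zeta+o(r)$ in $Z_\kappa$ as $r\downarrow0$.

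By (2.1) and (2.2), the functions $L^r(\zeta)=L(z+r\zeta)/r$ converge locally uniformly to a positively homogeneous function of the form $g_1(\xi)+g_2(\eta)$, where $\zeta=(\xi,\eta)$. This limit vanishes on
$$T=\{F_x\cdot\xi+F_y\cdot\eta=0\}.$$
Since $F_x$ and $F_y$ are both non-zero, $g_1$ depends only on $F_x\cdot\xi$, and $g_2$ only on $F_y\cdot\eta$. The limit is therefore differentiable at any $\zeta\in T$ with $F_y\cdot\eta\ne0$. Now $\partial L^r(\zeta')=\partial L(z+r\zeta')$. Applying (2.3) at such a $\zeta$, we conclude that $\kappa=0$.

Thus $Z_\kappa$ is null for every $\kappa>0$. At almost every $z\in Z_0$, the set $\partial L(z)$ is a single vector, and the argument above shows that this vector is orthogonal to $T$. It therefore has the form $\lambda\nabla F(z)$.

By Fubini's theorem, for almost every $z=(x,y)\in Z_0$ there is a second point $(x,y')\in Z_0$. For this point, $F_y\cdot(y'-y)=-(b'-b)^2<0$. Convexity gives $0=L(x,y')\ge\lambda F_y\cdot(y'-y)$, so $\lambda\ge0$. If $\lambda=0$, then $z$ lies in the set $A^0\times B^0$ of Lemma 2. Apart from a $\sigma$-null set, such points are interior to that product, and $L$ vanishes near them. ∎

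**Lemma 7.** *There is a constant $c>0$ with the following property. Let $h$ be the vector with components $a=b=0$, $t=1-c$, $s=1$. Let $Z$ be a finite set of points of $\Sigma$ with $(a,b,s)\in[0,1]^3$. Then, for all sufficiently small $\delta>0$, there is a closed proper saddle-function $K$ such that*
$$K(z-\delta h)=+\infty,\qquad K(z+\delta h)=-\infty\qquad(z\in Z).$$
*Its effective domains $\operatorname{dom}_1K$ and $\operatorname{dom}_2K$ are single points.*

Since $\nabla F\cdot h=c>0$ everywhere, these signs are opposite to those of $F$.

**Proof.** Fix a smooth function $\chi$ on $R^3$, of compact support, with $\chi(0,0,\pm1)=\pm1$. Fix also a smooth convex function $\varphi$ on $R$ which equals $s$ for $s\ge-3$ and has a minimum at a point $\bar s$ with $\varphi''(\bar s)>0$. For $z=(a_0,t_0;b_0,s_0)\in Z$, introduce the coordinates
$$\alpha=\frac{a-a_0}{\sqrt\delta},\qquad\beta=\frac{b-b_0}{\sqrt\delta},\qquad\omega=\frac{s-s_0+(2b_0-a_0)(b-b_0)}{\delta},$$
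and put $w_z=-2c\delta\,\chi(\alpha,\beta,\omega)$. For small $\delta$ these functions have disjoint supports, contained in $\{s>-1\}$, and $|w_z|<1$. Define

$$G(a,y)=\varphi(s)-ab+b^2-a^2+\sum_{z\in Z}w_z,\qquad P=\{G(a,y)-\varphi(t)>0\}.\tag{5.1}$$

We have $G_{aa}\le-2+2c\max|\chi_{\alpha\alpha}|<0$ when $c$ is small. So $G(a,y)-\varphi(t)$ is concave in $x$.

To prove that $G$ is quasi-convex in $y$, it suffices to show that its second derivative is positive in any direction of the $y$-plane in which its first derivative vanishes. For then $G$ has no local maximum along any line. Off the supports of the $w_z$, this follows from the term $b^2$ and the choice of $\varphi$. Near the support of $w_z$, a direct computation shows that $G$ is a function of $a$ alone, plus
$$\delta\,\big[\omega+\beta^2-\alpha\beta-2c\chi(\alpha,\beta,\omega)\big].$$
Here $(\beta,\omega)$ are affine coordinates in the $y$-plane. Call the bracket $\Gamma$. When $c=0$ we have $\Gamma_\omega=1$, and the second derivative in the critical direction $(1,-\Gamma_\beta/\Gamma_\omega)$ is 2. Both quantities remain positive on the compact support of $\chi$ when $c$ is small. This fixes $c$, independently of $Z$ and $\delta$.

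The function equal to $+\infty$ on $P$ and $-\infty$ elsewhere is therefore a saddle-function. At $z\mp\delta h$ we have $G-\varphi(t)=\mp c\delta\pm2c\delta$, so it has the required values.

Finally, put $\bar x=\bar y=(0,\bar s)$. Since $\varphi(\bar s)<-3$, formula (5.1) shows that $(\bar x,y)\in P$ for every $y\ne\bar y$, and that $(x,\bar y)\notin P$ for every $x$. Change the value at $(\bar x,\bar y)$ to 0, and call the result $K$. The two sections affected become the convex indicator of $\bar y$ and the concave indicator of $\bar x$. So $K$ is a saddle-function with $\operatorname{dom}_1K=\{\bar x\}$ and $\operatorname{dom}_2K=\{\bar y\}$. These sections are closed, and are infinite off the effective domains. By [9, Theorem 1, Corollary 3], this makes $K$ closed and proper. ∎

**Theorem 3.** *Let $m,n\ge2$ and $\varepsilon>0$. There exist a closed proper saddle-function $K$ on $R^m\times R^n$, and a finite non-empty family of pairs $(p,q)$ with $K(p)=+\infty$ and $K(q)=-\infty$, such that no finite saddle-function separates more than the fraction $\varepsilon$ of the pairs. In particular, $e(m,n)=\frac12$.*

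**Proof.** The extension (4.1) keeps the functions of Lemma 7 closed and proper, by the same criterion. So we may take $m=n=2$.

Let $Z_k$ consist of the $k^3$ points of $\Sigma$ with $a,b,s\in\{1/k,2/k,\dots,1\}$. The uniform measures on these sets converge weakly to the restriction $\sigma_0$ of $\sigma$ to the unit cube. Apply Lemma 7 to $Z_k$, with $\delta_k\to0$, and consider the pairs
$$(z-\delta_kh,\ z+\delta_kh),\qquad z\in Z_k.$$
We show that these have the stated property for large $k$.

Suppose, on the contrary, that for infinitely many $k$ some $J_k$ separates more than $\varepsilon k^3$ of them. Subtract a small constant from $J_k$, and then add a still smaller positive multiple of $|y|^2-|x|^2$. The separated pairs remain separated, and $J_k$ now vanishes identically on no box. Multiplying by large positive constants, we can arrange that $\max_Q|J_k|\to\infty$ for every box $Q$. Pass to the subsequence given by Lemma 4. Its chain has no base.

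We claim that $\sigma$-almost every $z\in\Sigma$ is the center of a ball $W_z$ such that, for large $k$, no pair of the $k$-th family lying in $W_z$ is separated by $J_k$. Where the function of the chain is defined, this follows from Lemma 4(b), because $J_k$ eventually has constant sign near $z$.

At almost every other $z$, Lemmas 4(c) and 5 provide an index $i$ such that $L_i$ vanishes at $z$ but on no neighborhood of $z$. There are only countably many indices, so by Lemma 6 we may assume that $\partial L_i(z)=\{\lambda\nabla F(z)\}$ with $\lambda>0$. By Lemma 4(a) and (2.3), there is a ball $W_z$ on which every subgradient of $J_k$ has positive inner product with $h$, for all large $k$. By (2.2), $J_k$ increases in the direction $h$ throughout $W_z$. It therefore separates none of the pairs there, and the claim is proved.

Choose finitely many of these balls such that the concentric open balls of half the radius cover a set of $\sigma_0$-measure greater than $1-\varepsilon$. By weak convergence, the smaller balls contain more than $(1-\varepsilon)k^3$ points of $Z_k$ for large $k$. Since $\delta_k\to0$, the corresponding pairs lie in the larger balls, and are not separated. This contradicts the choice of $J_k$.

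The uniform measure on the points of the pairs now gives $d(K)\ge\frac12(1-\varepsilon)$. ∎

Theorems 2 and 3 together establish (1.3). The proof of Theorem 3 is by compactness, and gives no estimate of the number of pairs needed for a given $\varepsilon$.

**Corollary.** *The values (1.3) are unchanged if the supremum is taken over the real continuous functions which are quasi-concave in $x$ and quasi-convex in $y$. For $m,n\ge1$, some such function is not a pointwise limit of functions $\psi\circ J$, with $\psi$ non-decreasing and $J$ a finite saddle-function.*

**Proof.** The set where such a function is positive defines a partition of the kind considered in §4, so the upper bounds apply. The set (1.1) is where $y\operatorname{sgn}(x)\max(|x|-1,0)$ is positive. This function, and those displayed in (4.4) and (5.1), are continuous and quasi-concave-convex. They remain so when regarded as functions of more variables. This gives the lower bounds.

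If $K$ is a pointwise limit of functions $\psi\circ J$, then on any finite set $\{K>0\}$ coincides with a set $\{\psi\circ J>\eta\}$, and hence with a set $\{J>\eta'\}$. Thus $d(K)=0$, whereas the supremum is positive when $m,n\ge1$. ∎
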